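\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ea}{\varepsilon_{\rm app}}

\title{A Polynomial-Time Off-Policy Evaluation Approach for\\ Nonlinear General Value Function Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of general value functions (GVFs) uses its own predictions as the agent's state and updates them with a nonlinear recurrent cell. Such networks have been studied since the TD networks of Sutton and Tanner. Existing learning rules either descend a nonconvex objective or regress on the network's own earlier outputs, in which case errors can grow exponentially with the horizon. We give an algorithm, SmoothIV, that learns the ground truth GVFs of a smooth nonlinear network in polynomial time from $n$ off-policy episodes. The network must predict the next observation, and its true gradients through time must not explode. We need no Markov state, triangular structure, contraction, low rank or lower bound on the feature covariance. Under all history-dependent target policies at once, the mean squared error is $\widetilde O(C_\pi(1/n+\ea^2))$ up to polynomial factors, where $C_\pi$ is a feature coverage coefficient and $\ea$ is the approximation error of the cell. We also show that if gradients may explode, the problem is as hard as learning parity with noise. To our knowledge, this is the first polynomial-time global guarantee for nonlinear recurrent GVF networks.
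\end{abstract}

\section{Introduction}

General value functions (GVFs) describe an environment through predictions of signals accumulated over the future \cite{horde} or over the past \cite{reverse}. An agent usually needs many of them, for policies that it is not following, and they depend on one another. Xu, Yang, Wang and Liang \cite{xu} proposed GenTD, an off-policy algorithm for interrelated GVFs, and bounded the distance from its solution to the ground truth. Their analysis uses an observed Markov state, linear function approximation and a triangular dependence among the GVFs. They left nonlinear approximation open.

A main reason for linking predictions is to do without a Markov state. In TD networks \cite{tdnet,silver}, predictive state inference machines \cite{psim} and GVF networks \cite{gvfn}, the vector $g_t$ of predictions \emph{is} the state. After an action $a_t$ and an observation $o_t$, it is updated by a recurrent cell such as
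\[
g_t=\sigma\big(\Theta\,\phi(g_{t-1},a_t,o_t)\big).
\]
Every prediction may now depend nonlinearly on every other one.

Two obstacles stand in the way of a ground truth guarantee. {\bf First}, the input $g_{t-1}$ of the cell is never observed. We only see a noisy sample of it, possibly a single bit. Feeding this sample to a nonlinear cell creates a bias. Feeding the learner's own estimate lets errors compound. {\bf Second}, the data need not determine $\Theta$. A cell that fits the data can be unstable in directions that the data do not excite, even though the true cell is stable. This leads to the following question.
\begin{itemize}
\item \emph{Can a nonlinear recurrent network of GVFs be learned from off-policy data in polynomial time, with fast convergence to the ground truth?}
\end{itemize}

{\bf Our Contributions.} We answer this question positively for smooth networks that predict their next observation and whose gradients through time are bounded. {\bf (a)} We learn an ellipsoid of transition features that the unknown cell is known to respect, and we recover the state by least squares over the whole history. This problem inherits the stability of the \emph{true} cell, even when that cell is not identifiable. {\bf (b)} We propose SmoothIV, which enlarges the ellipsoid by using the least-squares residuals as instrumental variables. It stops after a number of rounds nearly linear in the feature dimension (Theorem~\ref{thm:conv}). {\bf (c)} We prove convergence to the ground truth at the rate $\widetilde O(1/n)$ under every covered target policy. We also obtain a computable error bound that is valid on individual histories (Theorem~\ref{thm:truth}). {\bf (d)} As a special case, we learn nonlinear dynamical systems from noisy measurements of their state, without knowing the law of the noise or of the inputs (Corollary~\ref{cor:sysid}). {\bf (e)} We show that forward training amplifies errors exponentially under the same assumptions, and that the bound on the gradients cannot be dropped unless parity with noise is easy to learn.

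The result concerns computational tractability. The polynomials in our bounds have high degree, and we have not tried to optimize them.

{\bf Related Work.} With an observed Markov state, recent work extends ratio-weighted evaluation to general function classes \cite{vdl1,vdl2} and sharpens the notion of coverage for linear features \cite{amortila}. In that setting the input of the approximator is known, so the first obstacle does not arise.

For recurrent GVFs, the methods of \cite{silver,gvfn} follow the gradient of a nonconvex projected Bellman error. They come with no finite-time bound on the distance to the ground truth. Forward training \cite{langford,psim} is consistent with infinite data. Its finite-sample guarantee in \cite{psim} compares the learner with the best cell applied to the learner's own states, which allows errors to compound.

Linear predictive state models can be learned by spectral or instrumental variable methods under rank conditions \cite{hkz,hefny}. For partially observable environments, the guarantees of \cite{liu,zhangjiang} use maximum likelihood and are statistical, while the oracle-free algorithm of \cite{gmr} takes quasi-polynomial time. These works use a low-dimensional linear representation of the process, which we do not assume. Efficient methods for nonlinear system identification \cite{foster,sattar} observe the state exactly. Gradient descent is known to learn a class of \emph{linear} systems from noisy outputs \cite{hardt}.

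Several of our ingredients are classical. They include state estimation by optimization over a window \cite{mhe}, Gauss--Newton smoothing \cite{bell}, instruments refined from a fitted model \cite{iv}, and one-step bias correction \cite{bickel}. We also use the matching loss \cite{auer}, learning with abstention \cite{kwik} and the determinant potential \cite{abbasi}. Solving an optimization problem at inference time to stop errors from compounding appears in \cite{liumoitra,gls}, for low-rank sequence models with query access.

\section{Partially Observable Environments and GVF Networks}

An episode consists of inputs $u_t=(a_t,o_t)$ for $t=1,\dots,H$, and $h_t=(u_1,\dots,u_t)$ is the history. The first input is a fixed start symbol. After it, a policy $\pi$ draws $a_{t+1}\sim\pi(\cdot|h_t)$ and the environment draws $o_{t+1}\sim\mathsf P(\cdot|h_t,a_{t+1})$. Both may depend on the whole history, and the action and observation spaces may be continuous. We write $\mathsf P^\pi$ and $\E_\pi$ for the resulting law and expectation. For the behavior policy $\pi_b$ we write $\E_b$.

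We fix a prefix-closed set of \emph{feasible} histories that has probability one under every policy considered. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ denotes the Frobenius norm. A single known constant $L\ge1$ serves in all bounds.

\subsection{Forward and Backward General Value Functions}

Each logged episode comes with cumulants $\psi_1,\dots,\psi_H\in\R^d$, where $\|\psi_t\|\le L$. They may depend on anything that happens during or after the episode.

\begin{definition}[GVF vector]
The GVFs are functions $g_t=g_t(h_t)\in\R^d$ on feasible histories, with $\|g_t\|\le L$ and $\E_b[\psi_t\mid h_t]=g_t(h_t)$. We set $g_0=0$.
\end{definition}

For a forward GVF, a coordinate of $\psi_t$ is an accumulated future signal, multiplied by a bounded importance ratio if the GVF refers to another policy. For a backward GVF, it is an accumulated past signal that is logged for training but hidden from the agent. We assume nothing else about the noise $\psi_t-g_t$. In particular, it is usually correlated with later inputs.

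\subsection{Networks of General Value Functions}

Let $\phi_t(y,u)\in\R^D$ be known features of a prediction vector $y\in\R^d$ and an input $u$. Let $\sigma:\R\to\R$ be a known increasing bijection with inverse $\ell$. Both act on vectors coordinatewise.

\begin{definition}[GVF network]\label{def:net}
The GVFs form a network with weights $\Theta\in\R^{d\times D}$ and approximation error $\ea$ if, on every feasible history,
\[
\|\ell(g_t)-\Theta\phi_t(g_{t-1},u_t)\|\le\ea .
\]
\end{definition}

When $\ea=0$, this says $g_t=\sigma(\Theta\phi_t(g_{t-1},u_t))$. Weights that vary with time are covered by giving each $t$ its own block of features. Appendix~\ref{app:examples} gives examples.

\section{Off-Policy Evaluation of GVF Networks: Formulation and Algorithm}

\subsection{Problem Formulation}

We receive independent episodes from $\pi_b$ together with their cumulants, and we can sample from $\pi_b(\cdot|h)$ at any history $h$. The goal is an efficient procedure that maps $h_t$ to an estimate $\hat g_t$ and is accurate under target policies $\pi$. We measure the mismatch between policies by the feature coverage coefficient
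\[
C_\pi=\inf\{C\ge1:\ \Phi_\pi\preceq C\,\Phi_{\pi_b}\},\qquad
\Phi_\pi=\sum_{t=1}^H\E_\pi\big[\phi_t(g_{t-1},u_t)\phi_t(g_{t-1},u_t)^\top\big].
\]
This coefficient can be small even when the two policies generate disjoint sets of histories. Running time counts operations on real numbers, evaluations of the known functions and their derivatives, and draws from the known distributions.

\subsection{Nonlinear Function Approximation}

\begin{assumption}[Smooth cell]\label{ass:smooth}
Definition~\ref{def:net} holds for an unknown $\Theta$ with $\|\Theta\|_F\le L$. For all $t,y,u$ we have $\|\phi_t\|\le L$ and $\|\nabla_y\phi_t\|\le L$, and $\nabla_y\phi_t$ is $L$-Lipschitz in $y$. Moreover $1/L\le\ell'\le L$ and $|\ell''|\le L$.
\end{assumption}

Only values near the true GVFs matter. Unbounded features can be cut off smoothly, and a sigmoid can be extended outside the range that the GVFs occupy.

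\begin{assumption}[No exploding gradients]\label{ass:stable}
Let $J_t=\diag(\ell'(g_t))^{-1}\Theta\nabla_y\phi_t(g_{t-1},u_t)$. On every feasible history, $\|J_tJ_{t-1}\cdots J_{s+1}\|\le L$ for all $1\le s<t$.
\end{assumption}

When $\ea=0$, this product is $\partial g_t/\partial g_s$. The assumption concerns only the true weights along true trajectories. Single steps may expand distances, and the network need not forget its past.

\begin{assumption}[The GVFs predict the next observation]\label{ass:emit}
We can sample from a known kernel $q$ such that, for all feasible $h_t$, all actions $a$ and all $\|y\|\le L$,
\[
\KL\big(\mathsf P(\cdot|h_t,a)\,\big\|\,q(\cdot|y,h_t,a)\big)\le L\big(\|y-g_t(h_t)\|^2+\ea^2\big).
\]
\end{assumption}

This holds, for example, when the probabilities of the next observation are among the GVFs and are bounded away from zero. Such one-step predictions form the first layer of a TD network.

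\subsection{A New Evaluation Approach and Comparison to Forward Training}

\paragraph{Drawbacks of Forward Training.}
Forward training regresses $\psi_t$ on $\phi_t(\hat g_{t-1},u_t)$, uses the fit to define $\hat g_t$, and moves on to time $t+1$. The error in $\hat g_{t-1}$ biases the regression to first order. This bias can multiply the error by a constant at every step (Example~\ref{ex:forward}).

\paragraph{Estimating the State.}
Let $p=D+d$. Define the transition features and the unknown matrix
\[
f_t(y,u,y')=\big(\phi_t(y,u),\,\ell(y')\big)\in\R^p,\qquad M=[\Theta,\,-I].
\]
True transitions lie almost in the kernel of $M$. Our only learned object is a matrix $\Sigma\succeq I$ whose long axes also lie almost in this kernel. Write $W=\Sigma^{-1}=S^\top S$, where $S$ is a Cholesky factor. For a vector or matrix $X$, put $\|X\|_W=\|SX\|_F$.

Given $h_t$ and candidate states $x=(x_1,\dots,x_t)$, with $x_0=0$, let
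\[
F(x)=\big(f_s(x_{s-1},u_s,x_s)\big)_{s\le t}.
\]
The matrices $M$ and $S$ act on such vectors block by block. The filter in Algorithm~\ref{alg:filter} makes $\|F(x)\|_W$ small, and it revises all past states after each input. It halts if a transition is unfamiliar or if the best fit is poor.

For an accuracy parameter $\eta\in(0,1)$ and a confidence parameter $\delta\in(0,1)$, we use
\begin{equation}\label{eq:params}
\begin{gathered}
K=\lfloor5p\log_2(1/\eta)\rfloor+1,\qquad \Gamma=100HL^5pK,\qquad \iota=\log(8K/\delta),\\
c_N=\Gamma^{-10},\qquad c_R=\Gamma^{-13},\qquad m=\lceil\Gamma^4\iota/\eta^2\rceil .
\end{gathered}
\end{equation}

\begin{algorithm}[t]
\caption{Filter with matrix $\Sigma$}\label{alg:filter}
\begin{algorithmic}
\FOR{$t=1,\dots,H$}
\STATE Read $u_t$ and set $\bar\phi_t=\phi_t(x_{t-1},u_t)$
\STATE Let $\xi_t$ minimize $\|(\bar\phi_t,\xi)\|_W$ over $\xi\in\R^d$, and let $N_t$ be the minimum
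\STATE {\bf if} $N_t>c_N$ {\bf then} halt with status \emph{novel}
\STATE Append $x_t=\sigma(\xi_t)$ to $x$
\FOR{$\lceil\log_2(1/\eta)\rceil+1$ smoothing steps}
\STATE $\bar x\leftarrow x$; \quad $\tilde F(z):=F(\bar x)+\nabla F(\bar x)(z-\bar x)$; \quad $x\leftarrow\arg\min_z\|\tilde F(z)\|_W$
\ENDFOR
\STATE Set $r=S\tilde F(x)$ and $R_t=\|r\|$
\STATE Output $\hat g_t$, the projection of $x_t$ onto the ball of radius $L$
\STATE {\bf if} $R_t>c_R$ {\bf then} halt with status \emph{inconsistent}
\ENDFOR
\STATE Any output $\hat g_t$ not produced before halting is set to $0$
\end{algorithmic}
\end{algorithm}

Each minimization is a linear least-squares problem. Its solution is unique because $W\succ0$ and $\ell'>0$.

\paragraph{Learning from the Residuals.}
Run the filter on an episode $\tau$. Let $T$ be the last time at which it smooths, with $T=0$ if there is none. Let $\tilde F$ and $r=(r_1,\dots,r_T)$ be the final linearization and residual at time $T$. If $T=0$ or $\|r\|>2\Gamma c_N$, replace $r$ by zero. Define
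\[
R(\tau)=\|r\|,\qquad G^\tau(z)=\sum_{s=1}^T\tilde F_s(z)\,r_s^\top\in\R^{p\times p}.
\]
At the true states $g=(g_1,\dots,g_T)$, the matrix $\E_bG^\tau(g)$ is almost annihilated by $M$. The normal equations show that it is large in the norm $\|\cdot\|_W$. It therefore contains a direction that $\Sigma$ should have and does not yet have.

The map $G^\tau$ is affine, which suggests replacing $g_s$ by $\psi_s$. This would be biased, because $r$ depends on inputs after time $s$ and these are correlated with the noise in $\psi_s$. We remove the correlation by simulation. For each $s\le T$, let $\tau_s$ be the real history $h_s$ followed by a fresh simulated continuation. The continuation draws $a_{j+1}\sim\pi_b(\cdot|h_j)$ and $o_{j+1}\sim q(\cdot|\hat g_j,h_j,a_{j+1})$ until the filter halts or reaches time $H$.

Write $G_s^\tau[w]$ for the change in $G^\tau(z)$ when $w$ is added to the block $z_s$. Our statistic is
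\begin{equation}\label{eq:Y}
Y=G^\tau(\hat g_1,\dots,\hat g_T)+\sum_{s=1}^TG_s^{\tau_s}[\psi_s-\hat g_s].
\end{equation}
The error of the simulator enters the mean of $Y$ only after multiplication by the error of the filter.

\paragraph{Learning from Novel Transitions.}
Suppose that $k$ episodes halt as novel. Let $(\bar\phi^i,\psi^i)$ be the feature and the cumulant of the $i$-th one at its halting time. Let $\Lambda$ be a convex function on $\R^d$ with gradient $\sigma$. By projected gradient descent, we find a $c_R^2$-approximate minimizer $\hat\Theta$ of
\begin{equation}\label{eq:glm}
\frac1k\sum_{i=1}^k\Big(\Lambda(\Theta'\bar\phi^i)-\langle\psi^i,\Theta'\bar\phi^i\rangle\Big)\qquad\text{over }\|\Theta'\|_F\le L .
\end{equation}
This coarse fit only has to bring the filter within reach of its smoothing steps. Algorithm~\ref{alg:main} combines the two updates.

\begin{algorithm}[t]
\caption{SmoothIV}\label{alg:main}
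\begin{algorithmic}
\STATE {\bf Initialize:} $\Sigma=I$
\FOR{at most $K$ rounds}
\STATE Run the filter on $m$ fresh episodes; let $k$ of them halt as novel
\IF{$k\ge\Gamma^{54}\iota$}
\STATE Fit \eqref{eq:glm}, and let $X$ have the columns $(\bar\phi^i,\hat\Theta\bar\phi^i)/\sqrt k$
\ELSIF{the average of $R(\tau)^2$ is at least $2\Gamma^4\eta^2$}
\STATE Let $X$ be the average of the statistic \eqref{eq:Y}
\ELSE
\STATE {\bf return} $\Sigma$
\ENDIF
\STATE $\Sigma\leftarrow\Sigma+XX^\top/\|X\|_W^2$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Main Theorems}

Unless stated otherwise, Assumptions~\ref{ass:smooth}--\ref{ass:emit} hold and
\begin{equation}\label{eq:eta}
\sqrt H\,\ea\le\eta\le\Gamma^{-13}.
\end{equation}
The upper bound costs nothing, since for larger $\eta$ the zero predictor already satisfies the mean squared error bound below. We call $\Sigma$ \emph{valid} if $\Sigma\succeq I$ and $M\Sigma M^\top\preceq(2L^2+K)I$. On a feasible history $h_t$ with true GVFs $g=(g_1,\dots,g_t)$, we define the \emph{uncertainty}
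\[
V_t=\eta+\|F(g)\|_W,\qquad V_0=\eta .
\]
It is nondecreasing in $t$. We first show that the filter's least-squares problem is well conditioned near the truth.

\begin{proposition}[Conditioning]\label{prop:cond}
Let $\Sigma$ be valid, let $h_t$ be feasible and let $\|x-g\|\le1/\Gamma$. Then for every $w$,
\[
\|w\|\le2HL^2\|M\nabla F(x)w\|\le\Gamma\|\nabla F(x)w\|_W .
\]
\end{proposition}

The unknown matrix $M$ appears only in the middle of this chain. Hence we never need to find a stable estimate of $\Theta$. The next proposition relates the error of the filter, its residual and the uncertainty.

\begin{proposition}[Accuracy of the Filter]\label{prop:filter}
Let $\Sigma$ be valid and let $h_t$ be feasible.
\begin{itemize}
\item[(a)] If the filter smooths at time $t$, then $V_t\le\Gamma c_N$ and $R_t\le2V_t$. The final values of $\bar x$ and $x$ at that time satisfy
\[
\max\{\|\bar x-g\|,\|x-g\|\}\le3\Gamma V_t,\qquad \max\{V_t,\|x-g\|\}\le2\Gamma(R_t+\eta).
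\]
\item[(b)] Whether or not the filter has halted, $\|\hat g_t-g_t\|\le\Gamma^{14}V_t$.
\end{itemize}
\end{proposition}

It remains to keep $\Sigma$ valid while making the uncertainty small.

\begin{theorem}[Convergence of SmoothIV]\label{thm:conv}
Algorithm~\ref{alg:main} uses at most $Km$ episodes and $\poly(H,p,L,1/\eta,\log(1/\delta))$ operations. With probability at least $1-\delta$, it returns a valid $\Sigma$ such that
\[
\E_b[V_H^2]\le\Gamma^{53}\eta^2 .
\]
\end{theorem}

Up to the approximation error, $\|F(g)\|_W^2$ is a quadratic form in the true features. This lets us transfer Theorem~\ref{thm:conv} to other policies. Let $\hat{\mathsf P}^\pi$ be the law of an episode simulated with $\pi$ and the kernels $q(\cdot|\hat g_t,h_t,a_{t+1})$.

\begin{theorem}[Convergence to Ground Truth]\label{thm:truth}
On the event of Theorem~\ref{thm:conv}, the filter with the returned matrix has the following properties.
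\begin{itemize}
\item[(a)] On every feasible history at which it smooths, $\|\hat g_t-g_t\|\le2\Gamma(R_t+\eta)$.
\item[(b)] For every policy $\pi$ and every $t\le H$,
\[
\E_\pi\|\hat g_t-g_t\|^2\le\Gamma^{82}C_\pi\eta^2,\qquad
\KL(\mathsf P^\pi\,\|\,\hat{\mathsf P}^\pi)\le\Gamma^{82}C_\pi\eta^2 .
\]
\end{itemize}
One run of the filter takes $\poly(H,p,\log(1/\eta))$ operations.
\end{theorem}

Given $n$ episodes, take the smallest $\eta\ge\sqrt H\ea$ that the sample size allows. Theorem~\ref{thm:truth} then reads
\[
\E_\pi\|\hat g_t-g_t\|^2\le C_\pi\cdot\poly\big(H,d,D,L,\log(n/\delta)\big)\cdot\Big(\frac1n+\ea^2\Big).
\]
The dependence on $n$ is optimal up to logarithms, since the case $H=1$ includes estimating a mean. No smallest eigenvalue enters the bound.

The second inequality in (b) also evaluates GVFs that are not in the network. Let $Z\in[0,1]$ be any function of $h_H$, such as a normalized return. By the chain rule and Pinsker's inequality, the simulator's conditional mean of $Z$ given $h_t$ approximates $\E_\pi[Z\mid h_t]$ with mean squared error at most $\Gamma^{82}C_\pi\eta^2/2$.

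When the noise in the cumulants is exogenous, no simulation is needed.

\begin{corollary}[Behavior-Agnostic Case]\label{cor:sysid}
Suppose that $\E_b[\psi_t\mid h_H]=g_t$ for all $t$, and take $\tau_s=\tau$ in \eqref{eq:Y}. Then Theorems~\ref{thm:conv} and~\ref{thm:truth}, apart from the KL bound, hold without Assumption~\ref{ass:emit} and without access to $\pi_b$.
\end{corollary}

{\bf Comparison between SmoothIV and Forward Training.} Stability of the true network does not make forward training stable. The failure occurs already for one GVF and one feature.

\begin{example}[Forward Training Fails]\label{ex:forward}
There is an instance of Assumptions~\ref{ass:smooth}--\ref{ass:emit} with $d=D=1$, $\ea=0$ and $L=O(1)$ that has the following property. Suppose that the first regression of forward training has error $\zeta$, where $0<|\zeta|\le1/10$, and that all later regressions use infinite data. Then the mean squared error exceeds $1/101$ at some time $t\le1+\lceil\log_{3/2}(1/|\zeta|)\rceil$, provided that $H$ is at least this large.
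\end{example}

Finally, some form of Assumption~\ref{ass:stable} is needed by every efficient algorithm. The proof adapts the parity construction for hidden Markov models in \cite{mossel}.

\begin{proposition}[Hardness with Exploding Gradients]\label{prop:hard}
Suppose that an algorithm runs in time $\poly(H,p,L)$ on all instances of Assumptions~\ref{ass:smooth} and~\ref{ass:emit} with $\ea=0$. Suppose that with probability $2/3$ it returns a polynomial-time predictor with $\E_b\|\hat g_H-g_H\|^2\le1/100$. Then parity with noise rate $1/10$ can be learned in polynomial time, in the same model of computation.
\end{proposition}

\section{Conclusion}

We showed that smooth recurrent GVF networks without exploding gradients can be evaluated off-policy in polynomial time, at the parametric rate. The learned predictor solves a least-squares problem over the history, and it is not itself a network of the original form. Unlike GenTD, our method needs whole episodes. In general it also needs access to the behavior policy and a kernel $q$. Whether these last two requirements can be removed beyond Corollary~\ref{cor:sysid} remains open. So do the cases of nonsmooth cells and of a single continuing trajectory.

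\newpage
\appendix
\noindent{\Large\bf Supplementary Materials}

\section{Examples of GVF Networks}\label{app:examples}

{\bf Case I: Action-Conditional TD Networks.} Let the actions be $1,\dots,d$ and let each observation be one bit. Let coordinate $a$ of $g_t$ be the probability that the next bit is $1$ if action $a$ is taken. Suppose that
\[
g_t=\sigma(Ag_{t-1}+Be_{u_t}),
\]
where $\sigma$ is the logistic function and $e_u$ denotes a standard basis vector. A valid cumulant is $\psi_t=o_{t+1}e_{a_{t+1}}/\pi_b(a_{t+1}|h_t)$, with one extra step logged after time $H$.

If the predictions lie in $[c,1-c]$ and $\pi_b\ge c$, then Assumptions~\ref{ass:smooth} and~\ref{ass:emit} hold with $L=\poly(d,1/c,\|[A,B]\|_F)$. One sufficient condition for Assumption~\ref{ass:stable} is that every row of $A$ has $\ell_1$ norm at most $4$. Each $J_t$ is then nonexpansive in $\ell_\infty$, so all products have operator norm at most $\sqrt d$.

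{\bf Case II: Nonlinear Systems with Measurement Noise.} Let $g_t=\sigma(\Theta\phi_t(g_{t-1},u_t))$ be the state of a physical system, driven by inputs with an arbitrary unknown law. Let $\psi_t$ be a bounded measurement of the state that is unbiased given the input sequence. The noise may depend on the state, as it does under randomized one-bit quantization. Under Assumptions~\ref{ass:smooth} and~\ref{ass:stable}, Corollary~\ref{cor:sysid} applies.

\section{Proofs of Propositions \ref{prop:cond} and \ref{prop:filter}}

\subsection{Supporting Lemma}

Put $\kappa=2L\sqrt K$.

\begin{lemma}\label{lem:basic}
On any history, $\|\nabla F\|\le2L$, the map $\nabla F$ is $2L$-Lipschitz, and
\begin{equation}\label{eq:taylor}
\|F(z)-F(x)-\nabla F(x)(z-x)\|\le L\|z-x\|^2 .
\end{equation}
We have $\|M\|\le2L$. If $\Sigma$ is valid, then $\|Mv\|\le\kappa\|v\|_W$ and $\|v\|_W\le\|v\|$ for all $v$. On a feasible history, $\|MF(g)\|\le\eta$ and $\|F(g)\|\le3L^2\sqrt H$, so that $V_H\le\Gamma$.
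\end{lemma}

\begin{proof}
Block $s$ of $\nabla F(x)w$ is $\big(\nabla_y\phi_s(x_{s-1},u_s)w_{s-1},\ \diag(\ell'(x_s))w_s\big)$, with $w_0=0$. Each $w_s$ occurs at most twice. Assumption~\ref{ass:smooth} therefore gives both bounds on $\nabla F$, and \eqref{eq:taylor} follows.

Next, $MM^\top=\Theta\Theta^\top+I\preceq2L^2I$. For valid $\Sigma$ we have $W\preceq I$ and
\[
\|Mv\|\le\|M\Sigma^{1/2}\|\,\|v\|_W\le\sqrt{2L^2+K}\,\|v\|_W\le\kappa\|v\|_W .
\]
Finally, each block of $MF(g)$ has norm at most $\ea$, and each block of $F(g)$ has norm at most $L+L^2+\ea$. The last claims follow from \eqref{eq:eta}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:cond}}

Let $b=M\nabla F(g)w$ and $D_s=\diag(\ell'(g_s))$. Then $w_s=J_sw_{s-1}-D_s^{-1}b_s$ and $w_0=0$. Hence
\[
w_s=-\sum_{j\le s}J_s\cdots J_{j+1}D_j^{-1}b_j .
\]
Assumption~\ref{ass:stable} gives $\|w_s\|\le L^2\sqrt H\|b\|$, and so $\|w\|\le HL^2\|b\|$. By Lemma~\ref{lem:basic},
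\[
\|M(\nabla F(x)-\nabla F(g))\|\le4L^2/\Gamma\le1/(2HL^2).
\]
This proves the first inequality. The second follows from Lemma~\ref{lem:basic} and $2HL^2\kappa\le\Gamma$. \qed

\subsection{Proof of Proposition \ref{prop:filter}}

We first analyze one smoothing step.

\begin{lemma}\label{lem:gn}
Let $\Sigma$ be valid and $h_t$ feasible, and put $U=\|F(g)\|_W$. Let $\tilde F$ be the linearization at a point $\bar x$ with $e=\|\bar x-g\|\le1/\Gamma$. Let $x$ minimize $\|\tilde F\|_W$, with minimum value $R$, and put $e^+=\|x-g\|$. Then
\[
R\le U+Le^2,\qquad \max\{e^+,U\}\le\Gamma(R+\eta+e^2),\qquad e^+\le\Gamma(V_t+e^2).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:taylor}, $\|\tilde F(g)-F(g)\|\le Le^2$. Thus $R\le\|\tilde F(g)\|_W\le U+Le^2$. Proposition~\ref{prop:cond} gives
\[
e^+\le2HL^2\|M\tilde F(x)-M\tilde F(g)\|\le2HL^2(\kappa R+\eta+2L^2e^2)\le\frac{\Gamma}{25L}(R+\eta+e^2).
\]
Substituting the bound on $R$ gives the last claim. The bound on $U$ follows from the same display and
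\[
U\le\|\tilde F(g)\|_W+Le^2\le R+2Le^++Le^2 .\qedhere
\]
\end{proof}

We prove (a) by induction on $t$, together with the following statement: whenever the filter enters time $t$ without having halted,
\begin{equation}\label{eq:ind}
\|(x_s-g_s)_{s<t}\|\le4\Gamma c_R,\qquad V_{t-1}\le4\Gamma c_R .
\end{equation}
This holds at $t=1$ because $\eta\le c_R$. It implies
\begin{equation}\label{eq:phibar}
\|\bar\phi_t-\phi_t(g_{t-1},u_t)\|\le4L\Gamma c_R\le c_N/(2L).
\end{equation}

\emph{The starting point.} Suppose that $N_t\le c_N$. Lemma~\ref{lem:basic} gives $\|\Theta\bar\phi_t-\xi_t\|\le\kappa c_N$. With \eqref{eq:phibar}, this yields
\[
\|\xi_t-\ell(g_t)\|\le\kappa c_N+c_N/2+\eta\le2\kappa c_N .
\]
Let $e_j$ be the distance from $x$ to $g$ after $j$ smoothing steps. Since $\sigma$ is $L$-Lipschitz,
\[
e_0\le4\Gamma c_R+2L\kappa c_N\le\Gamma c_N .
\]
Comparing the last block of $F(g)$ with $(\bar\phi_t,\xi_t)$ gives
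\[
V_t\le V_{t-1}+N_t+c_N/2+2\kappa c_N\le\Gamma c_N .
\]

\emph{The smoothing steps.} If $e_j\le2\Gamma^2c_N$, then $\Gamma e_j\le1/2$, and Lemma~\ref{lem:gn} gives
\[
e_{j+1}\le\Gamma V_t+e_j/2\le2\Gamma^2c_N .
\]
So this recursion holds for every $j$, and $e_j\le2\Gamma V_t+2^{-j}$. The last two iterates have $2^{-j}\le\eta$. Hence both lie within $3\Gamma V_t$ of $g$.

\emph{The last step.} Its starting error $e$ satisfies $\Gamma e^2\le9\Gamma^3V_t^2\le9\Gamma^4c_NV_t\le V_t/10$. Lemma~\ref{lem:gn} then gives
\[
R_t\le2V_t,\qquad V_t\le\Gamma(R_t+\eta)+\eta+V_t/10,\qquad \|x-g\|\le\Gamma(R_t+\eta)+V_t/10 .
\]
These inequalities imply the rest of (a). If the filter continues, then $R_t+\eta\le2c_R$, which gives \eqref{eq:ind} at time $t+1$.

\emph{Part (b).} If the filter smooths at time $t$, the claim follows from (a), because projection onto the ball does not increase the distance to $g_t$. Otherwise it halted at some time $s\le t$. An inconsistent halt gives $V_s\ge R_s/2>c_R/2$. A novel halt gives, by \eqref{eq:phibar},
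\[
c_N<N_s\le\|(\bar\phi_s,\ell(g_s))\|_W\le V_s+c_N/2 .
\]
In both cases $V_t\ge c_R/2$. Since $\hat g_t=0$, we get $\|\hat g_t-g_t\|\le L\le\Gamma^{14}V_t$. \qed

\section{Proof of Theorem \ref{thm:conv}}

\subsection{Supporting Lemmas}

We use Bernstein's inequality in a Hilbert space \cite[Lemma 2]{smale}. Let $Z_1,\dots,Z_k$ be independent copies of $Z$, where $\|Z\|\le B$. With probability at least $1-2e^{-\iota}=1-\delta/(4K)$,
\begin{equation}\label{eq:bern}
\Big\|\frac1k\sum_iZ_i-\E Z\Big\|\le\frac{2B\iota}k+\sqrt{\frac{2\iota\,\E\|Z\|^2}k}.
\end{equation}

Throughout this subsection, $\Sigma$ is fixed and valid. We call a nonzero matrix $X$ \emph{admissible} if
\[
\|MX\|_F\le\|X\|_W\qquad\text{and}\qquad\|X\|_F\le\eta^{-2}\|X\|_W .
\]
We show that both updates of Algorithm~\ref{alg:main} produce admissible matrices.

\begin{lemma}\label{lem:novel}
Condition on the set of episodes that halt as novel, and suppose that its size is $k\ge\Gamma^{54}\iota$. With probability at least $1-\delta/(4K)$, the matrix $X$ built from \eqref{eq:glm} is admissible.
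\end{lemma}

\begin{proof}
Let $g^i$ be the true GVF at the halting time of episode $i$. Whether the filter halts as novel at time $t$ is determined by $h_t$. Hence the matrices $(\psi^i-g^i)(\bar\phi^i)^\top$ are i.i.d.\ with mean zero. Their Frobenius norms are at most $2L^2$. By \eqref{eq:bern}, with the stated probability their average has Frobenius norm at most $7L^2\Gamma^{-27}\le c_R^2/(2L)$.

Put $\Delta_i=(\hat\Theta-\Theta)\bar\phi^i$ and $\Delta^2=k^{-1}\sum_i\|\Delta_i\|^2$. Since $\Lambda$ is $(1/L)$-strongly convex and $\hat\Theta$ is nearly optimal,
\[
\frac{\Delta^2}{2L}\le c_R^2+\frac1k\sum_i\langle\psi^i-g^i,\Delta_i\rangle+\frac1k\sum_i\langle g^i-\sigma(\Theta\bar\phi^i),\Delta_i\rangle .
\]
The first average is at most $c_R^2$, because $\|\hat\Theta-\Theta\|_F\le2L$. By \eqref{eq:phibar}, $\|g^i-\sigma(\Theta\bar\phi^i)\|\le5L^3\Gamma c_R$. Therefore
\[
\Delta^2/(2L)\le2c_R^2+5L^3\Gamma c_R\Delta,
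\]
which gives $\Delta\le\Gamma^2c_R\le c_N$.

Now $\|MX\|_F=\Delta$. Every one of these episodes is novel, so $\|(\bar\phi^i,\hat\Theta\bar\phi^i)\|_W>c_N$ for each $i$. Hence $\|X\|_W>c_N\ge\|MX\|_F$. Finally, $\|X\|_F\le2L^2\le\eta^{-2}c_N$.
\end{proof}

We turn to the residual update. On a feasible episode, Proposition~\ref{prop:filter} gives $R_T\le2\Gamma c_N$. So no truncation occurs and $R(\tau)=R_T$, with the convention $R_0=0$. Define
\[
\rho=\E_b[R(\tau)^2],\qquad v=\E_b[V_T^2],\qquad X^*=\E_b[G^\tau(g_1,\dots,g_T)].
\]
In Lemmas~\ref{lem:ideal}--\ref{lem:resid} we assume that $\rho\ge\Gamma^4\eta^2$. Proposition~\ref{prop:filter}(a) then gives
\begin{equation}\label{eq:v}
v\le8\Gamma^2(\rho+\eta^2)\le\Gamma^3\rho .
\end{equation}

\begin{lemma}\label{lem:ideal}
We have $\|X^*\|_W\ge\rho/\sqrt p$ and $\|MX^*\|_F\le2\rho/\Gamma^2$.
\end{lemma}

\begin{proof}
The least-squares residual $r$ is orthogonal to the range of $S\nabla F(\bar x)$. Hence $\langle r,S\tilde F(z)\rangle=\|r\|^2$ for every $z$. Taking $z=g$ and expectations gives $\tr(SX^*)=\rho$. This proves the first claim.

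By Lemma~\ref{lem:basic} and Proposition~\ref{prop:filter},
\[
\|M\tilde F(g)\|\le\eta+2L^2\|\bar x-g\|^2\le\eta+18L^2\Gamma^2V_T^2 .
\]
The Cauchy--Schwarz inequality gives $\|MG^\tau(g)\|_F\le\|M\tilde F(g)\|\,R(\tau)$. Using $R(\tau)\le2\Gamma c_N$ and \eqref{eq:v}, we obtain
\[
\|MX^*\|_F\le\eta\sqrt\rho+36L^2\Gamma^3c_Nv\le2\rho/\Gamma^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:stat}
The statistic \eqref{eq:Y} satisfies
\[
\|\E Y-X^*\|_F\le\rho/\Gamma^2,\qquad \E\|Y\|_F^2\le\Gamma^3\rho,\qquad \|Y\|_F\le1 .
\]
\end{lemma}

\begin{proof}
Simulated episodes need not be feasible. For them we use only the following bound, which holds on every episode by Lemma~\ref{lem:basic} and the truncation of $r$:
\begin{equation}\label{eq:Gs}
\|G_s^\tau[w]\|_F\le2LR(\tau)\|w\|\le4L\Gamma c_N\|w\| .
\end{equation}

\emph{Error of the simulator.} The event $\{s\le T\}$ is determined by $h_s$. On this event, let $P_s$ and $Q_s$ be the conditional laws, given $h_s$, of the real and the simulated continuation. Both are stopped when the filter halts. The quantities $G_s^\tau$ and $R(\tau)$ are functions of the stopped episode.

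An input is drawn after time $j$ only if $j\le T$. On a real episode we then have $\|\hat g_j-g_j\|\le3\Gamma V_T$, and also $\ea\le V_T$. The chain rule and Assumption~\ref{ass:emit} give
\begin{equation}\label{eq:kl}
\KL(P_s\|Q_s)\le HL(9\Gamma^2+1)\,\E_b[V_T^2\mid h_s]\le\Gamma^3\,\E_b[V_T^2\mid h_s].
\end{equation}

\emph{Bias.} Since $G^\tau$ is affine,
\[
G^\tau(g)=G^\tau(\hat g)+\sum_{s\le T}G_s^\tau[g_s-\hat g_s].
\]
Given $h_s$, the simulated continuation is independent of $\psi_s$, and $\psi_s$ has mean $g_s$. Therefore
\[
\E Y-X^*=\sum_{s=1}^H\E_b\Big[\mathbf 1\{s\le T\}\,(\E_{Q_s}-\E_{P_s})\,G_s[g_s-\hat g_s]\Big].
\]
On $\{s\le T\}$ we have $\|g_s-\hat g_s\|\le3\Gamma V_s\le3\Gamma\,\E_b[V_T^2\mid h_s]^{1/2}$. Combine this with \eqref{eq:Gs}, \eqref{eq:kl} and Pinsker's inequality $\|P_s-Q_s\|_1\le\sqrt{2\KL(P_s\|Q_s)}$. The result is
\[
\|\E Y-X^*\|_F\le H\cdot4L\Gamma c_N\cdot3\Gamma\cdot\sqrt{2\Gamma^3}\;v\le\Gamma^5c_Nv\le\rho/\Gamma^2 .
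\]

\emph{Size and second moment.} On a real episode,
\[
\|\tilde F(\hat g)\|\le\|F(g)\|+L\|\bar x-g\|^2+2L\|\hat g-g\|\le\Gamma .
\]
Since $\|\psi_s-\hat g_s\|\le2L$, it follows that
\[
\|Y\|_F\le\Gamma R(\tau)+4L^2\sum_{s\le T}R(\tau_s)\le2\Gamma c_N(\Gamma+4HL^2)\le1 .
\]
For a random variable $Z\in[0,B]$ we have $\E_QZ\le2\E_PZ+2B\,\KL(P\|Q)$. Indeed, densities satisfy $Q\le2P+2(\sqrt Q-\sqrt P)^2$, and $\int(\sqrt Q-\sqrt P)^2\le\KL(P\|Q)$. Applying this with $Z=R^2$ and using \eqref{eq:kl} and \eqref{eq:v} gives
\[
\E\big[\mathbf 1\{s\le T\}R(\tau_s)^2\big]\le2\rho+8\Gamma^5c_N^2v\le3\rho .
\]
Hence $\E\|Y\|_F^2\le(H+1)(\Gamma^2+48HL^4)\rho\le\Gamma^3\rho$.
\end{proof}

\begin{lemma}\label{lem:resid}
With probability at least $1-\delta/(4K)$, the average $X$ of $m$ independent copies of $Y$ is admissible.
\end{lemma}

\begin{proof}
We have $\iota/m\le\eta^2/\Gamma^4\le\rho/\Gamma^8$. By \eqref{eq:bern} and Lemma~\ref{lem:stat}, with the stated probability
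\[
\|X-\E Y\|_F\le2\rho\Gamma^{-8}+\sqrt2\,\rho\Gamma^{-5/2}\le\rho/\Gamma^2 .
\]
Thus $\|X-X^*\|_F\le2\rho/\Gamma^2$. Lemma~\ref{lem:ideal} now gives
\[
\|MX\|_F\le\frac{6L\rho}{\Gamma^2}\le\frac{\rho}{2\sqrt p}\le\|X\|_W .
\]
Finally, $\|X\|_F\le1$ and $\rho/(2\sqrt p)\ge\eta^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:conv}}

\emph{One round.} Consider a round that starts with a valid $\Sigma$. Its episodes are independent of $\Sigma$. Let $\nu$ be the probability of a novel halt, and let $\hat\nu$ and $\hat\rho$ be the empirical versions of $\nu$ and $\rho$. Both are averages of variables in $[0,1]$. By \eqref{eq:bern}, with probability at least $1-\delta/(2K)$,
\begin{equation}\label{eq:emp}
|\hat\nu-\nu|\le\nu/4+4\eta^2/\Gamma^4,\qquad|\hat\rho-\rho|\le\rho/4+4\eta^2/\Gamma^4 .
\end{equation}
Under \eqref{eq:emp}, the residual update is chosen only if $\rho\ge\Gamma^4\eta^2$. By Lemmas~\ref{lem:novel} and~\ref{lem:resid}, with probability at least $1-\delta/K$, \eqref{eq:emp} holds and any matrix $X$ used in this round is admissible.

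\emph{Validity.} Initially $M\Sigma M^\top\preceq2L^2I$. An admissible update adds at most $I$ to $M\Sigma M^\top$, so $\Sigma$ remains valid through $K$ such updates. By a union bound, all rounds succeed with probability at least $1-\delta$. We work on this event.

\emph{Termination.} Put $\tilde X=X/\|X\|_W$. Each update multiplies $\det\Sigma$ by
\[
\det(I+\tilde X^\top W\tilde X)\ge1+\tr(\tilde X^\top W\tilde X)=2 .
\]
Admissibility gives $\|\Sigma\|\le1+K\eta^{-4}\le\eta^{-5}$ throughout. If all $K$ rounds made an update, then $2^K\le\eta^{-5p}$. This contradicts \eqref{eq:params}, so the algorithm returns.

\emph{Accuracy.} In the last round, $\hat\nu<\Gamma^{50}\eta^2$ and $\hat\rho<2\Gamma^4\eta^2$. By \eqref{eq:emp}, $\nu\le2\Gamma^{50}\eta^2$ and $\rho\le3\Gamma^4\eta^2$. We bound $V_H$ according to how the filter ends.
\begin{itemize}
\item After a novel halt, $V_H\le\Gamma$ by Lemma~\ref{lem:basic}.
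\item After an inconsistent halt, $V_H\le\Gamma\le\Gamma R(\tau)/c_R$.
\item Without a halt, $T=H$ and $V_H\le2\Gamma(R(\tau)+\eta)$ by Proposition~\ref{prop:filter}.
\end{itemize}
Therefore
\[
\E_b[V_H^2]\le\Gamma^2\nu+8\Gamma^2(\rho/c_R^2+\eta^2)\le\Gamma^{53}\eta^2 .
\]

\emph{Running time.} One run of the filter solves $O(H\log(1/\eta))$ least-squares problems of dimension at most $Hp$. One value of $Y$ needs at most $H+1$ runs. The objective \eqref{eq:glm} is convex and $L^3$-smooth, so $O(L^5/c_R^2)$ projected gradient steps suffice. There are at most $K$ rounds of $m$ episodes each. \qed

\section{Proofs of Theorem \ref{thm:truth} and Corollary \ref{cor:sysid}}

\begin{proof}[Proof of Theorem~\ref{thm:truth}]
Part (a) follows from Proposition~\ref{prop:filter}(a). For (b), abbreviate $\phi_t=\phi_t(g_{t-1},u_t)$ and define
\[
\tilde U^2=\sum_{t=1}^H\|(\phi_t,\Theta\phi_t)\|_W^2 .
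\]
By Definition~\ref{def:net} and \eqref{eq:eta}, $\tilde U\le V_H\le\tilde U+2\eta$. Moreover $\E_\pi\tilde U^2=\tr(A\Phi_\pi)$ for a matrix $A\succeq0$ that does not depend on $\pi$. Hence $\E_\pi\tilde U^2\le C_\pi\E_b\tilde U^2$. Theorem~\ref{thm:conv} gives
\[
\E_\pi[V_H^2]\le2C_\pi\E_b[V_H^2]+8\eta^2\le10\,\Gamma^{53}C_\pi\eta^2 .
\]
By Proposition~\ref{prop:filter}(b), $\E_\pi\|\hat g_t-g_t\|^2\le10\,\Gamma^{81}C_\pi\eta^2$. The chain rule and Assumption~\ref{ass:emit} then yield
\[
\KL(\mathsf P^\pi\|\hat{\mathsf P}^\pi)\le HL\big(10\,\Gamma^{81}C_\pi\eta^2+\ea^2\big)\le\Gamma^{82}C_\pi\eta^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sysid}]
Apart from the KL bound, the simulator enters the analysis only through Lemma~\ref{lem:stat}. With $\tau_s=\tau$ we have $Y=G^\tau(\psi_1,\dots,\psi_T)$. Conditioning on $h_H$ gives $\E Y=X^*$. Also $\|Y\|_F\le(\Gamma+4HL^2)R(\tau)$. So all three conclusions of that lemma hold.
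\end{proof}

\section{Proofs of Example \ref{ex:forward} and Proposition \ref{prop:hard}}

\begin{proof}[Proof of Example~\ref{ex:forward}]
There is one action, $\sigma$ is the identity and $\Theta=1$. The observation $o_2$ is uniform on $\{1,2\}$, and later observations alternate between these two values. The cumulants are independent and uniform on $\{0,2\}$, so $g_t=1$ for $t\ge1$. Let $\phi_1=1$. For $t\ge2$ and $|y|\le2$, let
\[
\phi_t(y,1)=1+4(y-1),\qquad\phi_t(y,2)=1+(y-1)/4,
\]
with a smooth cutoff elsewhere. The Jacobians alternate between $4$ and $1/4$, so all their products are at most $4$. The law of the observations is known. Hence all three assumptions hold.

Forward training starts from $\hat g_1=1+\zeta$. At a time $t\ge2$ its regressor takes two values, one for each $o_t$. Write them as a multiple of $(1+k_t,1-k_t)$. Least squares projects $(1,1)$ onto this direction. The two errors are therefore
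\[
\frac{k_t-k_t^2}{1+k_t^2}\qquad\text{and}\qquad-\frac{k_t+k_t^2}{1+k_t^2},
\]
and the mean squared error is $k_t^2/(1+k_t^2)$. Substituting into the next regressor gives
\[
k_2=\frac{15\zeta}{8+17\zeta},\qquad k_{t+1}=-k_t\,\frac{17+15k_t}{8-15k_t-9k_t^2}.
\]
Thus $|k_2|\ge\frac32|\zeta|$, and $|k_{t+1}|\ge\frac32|k_t|$ as long as $|k_t|\le1/10$. So $|k_t|$ exceeds $1/10$ by the stated time. The mean squared error then exceeds $1/101$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Let $s\in\{0,1\}^k$ be the secret and let $H=2k+1$. There is one action, $d=1$ and $\sigma$ is the identity. The observations are independent uniform signs. Define
\[
g_1=2^{-k-1},\qquad g_t=g_{t-1}\,o_t^{\,s_{t-1}}\ \ (2\le t\le k+1),\qquad g_t=2g_{t-1}\ \ (t>k+1).
\]
Then $g_H=\chi/2$, where $\chi=\prod_io_{i+1}^{s_i}$. Given the observations, let the $\psi_t$ be independent signs with means $g_t$. Give each time its own block of features $(1,y,yo_t)$, cut off smoothly outside $|y|\le1$. Assumptions~\ref{ass:smooth} and~\ref{ass:emit} hold with $L=O(\sqrt k)$ and $\ea=0$.

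We simulate one episode from one noisy parity sample. Use the sample's input as $o_2,\dots,o_{k+1}$, and draw the remaining observations uniformly. Draw the first $k+1$ cumulants uniformly, which costs at most $(k+1)2^{-k-1}$ in total variation.

The last $k$ cumulants have a law $Q_\chi$ that depends only on $\chi$. The likelihood ratio between $Q_+$ and $Q_-$ is at most
\[
\prod_{j\ge1}\frac{1+2^{-j}}{1-2^{-j}}<9 .
\]
So $Q'_\pm=(9Q_\pm-Q_\mp)/8$ are probability laws, and $Q_\pm=0.9\,Q'_\pm+0.1\,Q'_\mp$. They can be sampled by rejection from $Q_\pm$. Drawing from $Q'_y$, where $y$ is the noisy label, therefore produces the law $Q_\chi$.

Run the algorithm on the simulated episodes. With probability $2/3-o(1)$, its predictor has mean squared error at most $1/100$. The sign of $\hat g_H$ then equals $\chi$ with probability at least $24/25$. Compare this sign at a random observation sequence with its value after flipping $o_{i+1}$. The comparison reveals $s_i$ with probability at least $23/25$, and majority votes recover $s$.
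\end{proof}

\end{document}
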